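# A Reflection Theory For Hessian-Covariance Noise: Model-Sampled Stochastic Gradient Descent Exponentially Favors Wide Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion theory of Xie, Sato and Sugiyama rests on an approximation near critical points: the gradient noise covariance of Stochastic Gradient Descent (SGD) is the Hessian divided by the batch size $B$. We ask what the escape law becomes when this relation is exact throughout a valley. It is exact for log-partition losses whose minibatches are sampled from the current model. For these dynamics we find the escape law in every dimension, without a quadratic or Gaussian approximation. Each valley has a hidden nonlinear point reflection, which determines all escape exponents from the level sets of the loss alone. As the learning rate $\eta$ vanishes, a valley of width $w$ is left within $\exp[(w^2/4+o(1))B/\eta]$ iterations, and this is sharp for every symmetric valley, whatever its depth and curvature. We also find a universal law: for every loss in the class, the difference of two independent runs has the large deviations of $\mathcal N(0,\frac{\eta}{B}I)$.

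## 1 Introduction

A flat minimum can mean a wide region of low loss (Hochreiter & Schmidhuber, 1997) or a point with a small Hessian. For quadratic valleys of equal depth, the two meanings agree. Xie et al. (2021) used the relation $C\approx H/B$ between the noise covariance and the Hessian to derive an escape time that is exponential in $B/\eta$ and in the inverse Hessian eigenvalues along the escape direction. Their derivation uses second-order expansions, and they left asymmetric valleys and higher-order effects open.

Several works have studied this escape problem since. Ibayashi & Imaizumi (2021) applied large deviation theory to Gaussian noise in a quadratic valley. Mori et al. (2022) derived a power-law rate when the noise scales with the loss. Azizian et al. (2024; 2025) proved Freidlin–Wentzell theorems for discrete SGD on general landscapes. Their exponents are values of minimal-action problems, which reduce to loss barriers for isotropic Gaussian noise. Width is known to control escape under heavy-tailed noise, where the times are polynomial (Nguyen et al., 2019). Babichev & Bach (2018) studied constant-step SGD for exponential families with sampled data and an exact model term, so their noise does not depend on the parameter.

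However, these results do not say which feature of a non-quadratic valley matters when the noise follows the Hessian. We therefore ask: **if an actual SGD algorithm satisfies $C(\theta)=H(\theta)/B$ at every point, what determines its escape time?** We answer this for the algorithm that the identity singles out (Section 2). There are four contributions:

- The escape exponents come from a smooth, strongly convex potential that depends only on the level sets of the loss.
- The exponent of a valley is at most a quarter of its squared width, with equality for symmetric valleys. We also give a lower bound. Both bounds are dimension-free.
- Two independent runs obey a law that does not depend on the loss at all. A single run explores a convex body whose widths in all directions agree within a factor $\sqrt2$.
- At finite learning rates, we obtain an exact stationary law for symmetric valleys and a covariance bound for a class of asymmetric ones.

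To our knowledge, these laws are new. Their deterministic ingredient uses classical convex duality, which we credit in Section 3.

## 2 Model-Sampled Gradient Noise and SGD Dynamics

**Assumption 1 (Log-Partition Loss).** The probability measure $\nu$ on $\mathbb R^n$ has bounded support, and the convex hull of the support contains the origin in its interior. The loss and the model are

$$L(\theta)=\log\int e^{\theta\cdot x}\,\nu(dx),\qquad p_\theta(dx)=e^{\theta\cdot x-L(\theta)}\nu(dx).$$

Then $L$ is smooth and coercive, and its Hessian $H$ is positive definite. We denote its minimizer by $a$.

**SGD dynamics.** At iteration $t$, draw $x_1,\dots,x_B$ independently from $p_{\theta_t}$ and set

$$\theta_{t+1}=\theta_t-\eta\bar x,\qquad \bar x=\frac1B\sum_{b=1}^B x_b. \tag{1}$$

The mean of $p_\theta$ is $\nabla L(\theta)$ and its covariance is $H(\theta)$. Hence $\bar x$ is an unbiased gradient, and $C(\theta)=H(\theta)/B$ for every $\theta$.

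Two standard algorithms have this form.

- If $x$ is a sufficient statistic minus its data average, (1) is stochastic maximum likelihood with exact model samples. An example is the learning rule of a fully visible Boltzmann machine (Ackley et al., 1985).
- If $\nu$ is uniform on the vectors $-y_jz_j$ of a non-separable classification data set, $L$ is the logarithm of the exponential loss. Then (1) samples each example in proportion to its current loss.

**Why this noise.** Suppose a stochastic gradient $g$ has mean $\nabla L(\theta)$, and its laws form a regular statistical family with score $s$. Differentiating the mean gives $\mathbb E[sg^\top]=H$. If both the covariance of $g$ and the Fisher information of the family equal $H$, then $\mathbb E|s-(g-\nabla L)|^2=0$. This forces $g\sim p_\theta$ for some $\nu$. Thus (1) is the case where noise covariance, Fisher information and Hessian all coincide. This is the equality case of the Cramér–Rao inequality (Wijsman, 1973).

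**Gradient noise analysis.** Write $\varepsilon=\eta/B$. For every $p\in\mathbb R^n$,

$$\mathbb E_\theta\, e^{-Bp\cdot\bar x}=\exp\big(B[L(\theta-p)-L(\theta)]\big). \tag{2}$$

So $e^{V/\varepsilon}$ is a martingale to leading order when $\theta-\nabla V(\theta)$ lies on the same level set as $\theta$. We now solve this equation globally.

## 3 SGD Reflection Theory

**Theorem 3.1 (Valley Reflection).** *Under Assumption 1, there is exactly one $C^1$ function $V$ such that $V(a)=0$, $V-\frac12|\theta-a|^2$ is convex, and*

$$L(\theta-\nabla V(\theta))=L(\theta)\quad\text{for all }\theta. \tag{3}$$

*It is smooth, and $\sigma(\theta)=\theta-\nabla V(\theta)$ satisfies $\sigma\circ\sigma=\mathrm{id}$. For all $\theta,\phi$,*

$$V(\theta)+V(\phi)\ \ge\ \tfrac12|\theta-\phi|^2, \tag{4}$$

*with equality exactly when $\phi=\sigma(\theta)$. Every vector $z$ equals $\theta-\sigma(\theta)$ for exactly one $\theta$.*

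The proof is in Appendix A.1. We call $\sigma$ the reflection and $V$ the potential. The theorem has three immediate consequences.

- Losses with the same family of level sets have the same potential.
- If $L$ is *symmetric*, meaning $L(2a-\theta)=L(\theta)$, then $V=|\theta-a|^2$.
- In one dimension, $\sigma(\theta)$ is the other point at the level of $\theta$. So $|V'(\theta)|$ is the width of the valley at that level.

**Escape paths.** The least-cost paths solve $\dot\gamma=-\nabla L(\sigma(\gamma))$. In other words, SGD climbs by drawing minibatches that are typical of the reflected point. The cost of a general path is

$$\int \big[L(\gamma)+L^*(-\dot\gamma)+\gamma\cdot\dot\gamma\big]\,ds,$$

where $L^*$ is the convex conjugate. This is the functional of Brezis & Ekeland (1976) and Nayroles (1976), whose self-duality was developed by Ghoussoub (2009). The construction of convex solutions of Hamilton–Jacobi equations from saddle points of concave–convex Hamiltonians, and their duality, are due to Rockafellar (1973) and Goebel (2005). Theorem 3.1 specializes these ideas to the Hamiltonian in (2), and we prove it directly.

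All limits below are taken as $\eta\to0$ with the loss fixed, uniformly in $B\ge1$. We say that a random time $\tau$ *has exponent* $\mathcal E$ if $\varepsilon\log\tau\to\mathcal E$ in probability and $\varepsilon\log\mathbb E\tau\to\mathcal E$.

**Theorem 3.2 (Escape Law).** *Let Assumption 1 hold and let $G$ be a nonempty open set. If $\theta_0=a$, then $\tau_G=\min\{t\ge1:\theta_t\in G\}$ has exponent $\inf_GV$. For small $\eta$ a stationary law exists, and every choice of stationary laws $\pi$ satisfies $\varepsilon\log\pi(G)\to-\inf_GV$.*

This is a theorem of Freidlin–Wentzell type, with the quasi-potential identified as $V$. Appendix A.2 gives a direct proof, which covers unbounded sets and all batch sizes.

**Valley width.** Fix a depth $\Delta L>0$ and the valley $K=\{L\le L(a)+\Delta L\}$. We use three geometric quantities:

- the width $w$, the least distance between two parallel hyperplanes enclosing $K$;
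- the distance $r$ from $a$ to $\partial K$;
- the symmetry $\kappa$, the largest number in $[0,1]$ with $L(a-\kappa(\theta-a))\le L(\theta)$ for all $\theta\in K$.

**Theorem 3.3 (Width Law).** *Under Assumption 1, the time for SGD started at $a$ to leave $K$ has an exponent $\mathcal E$, and*

$$\frac{1+\kappa}{2}\,r^2\ \le\ \mathcal E\ \le\ \frac{w^2}{4}.$$

*If $L$ is symmetric, the two bounds coincide, so*

$$\mathbb E\tau=\exp\left[\frac{B}{\eta}\left(\frac{w^2}{4}+o(1)\right)\right].$$

The proof is in Appendix A.3.

**Universal laws.** The potential itself varies from one loss to another. Relation (4), however, yields two laws that do not.

**Theorem 3.4 (Universality).** *Let Assumption 1 hold.*

*(i) Let $A$ be a nonempty open set and $I(A)=\inf_{z\in A}\frac12|z|^2$. For two independent runs started at $a$, the first time $t\ge1$ with $\theta_t-\tilde\theta_t\in A$ has exponent $I(A)$. If $\theta,\tilde\theta$ are independent and stationary, then*

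$$\varepsilon\log\mathbb P(\theta-\tilde\theta\in A)\to-I(A).$$

*(ii) Fix $h>0$ and start one run at $a$. The set $\{\theta_t:t\le e^{h/\varepsilon}\}$ converges in probability, in Hausdorff distance, to the convex body $\{V\le h\}$. The width of this body in every direction lies between $\sqrt{2h}$ and $2\sqrt h$.*

The proof is in Appendix A.4. In the linearized theory, $C=H/B$ gives the isotropic stationary covariance $\frac\varepsilon2I$ (Mandt et al., 2017). That calculation describes distances of order $\sqrt\varepsilon$. Part (i) holds at distances of order one, where a single run is in general neither Gaussian nor isotropic.

## 4 Exact Analysis

**Finite learning rates.** Two further statements need no limit.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) If $L$ is symmetric, then for every $\eta$ and $B$ the chain (1) is reversible with respect to*

$$\pi(d\theta)\propto\exp\left[B\,L(\theta)-\frac B\eta|\theta-a|^2\right]d\theta.$$

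*(ii) Suppose $\nu$ has a density $e^{-\psi}$, where $\psi$ may take the value $+\infty$ and $\psi-\frac\eta2|x|^2$ is convex. Then, from any deterministic start, $\mathrm{Cov}(\theta_t)\preceq\frac\eta BI$ for all $t$.*

The proof is in Appendix A.5. In (i), the loss appears with the sign opposite to that of a Gibbs distribution, and the confinement comes entirely from the Euclidean term.

**Changing the curvature at fixed depth.** Take any loss satisfying Assumption 1, and replace $\nu$ by $p_a$ and translate so that $a=0$ and $L(0)=0$. For integers $m\ge2$, define

$$L_m=\log\big(1-q+qe^{mL}\big),\qquad q=\frac{e^{\Delta L}-1}{e^{m\Delta L}-1}.$$

This is the log-partition function of $(1-q)\delta_0+q\,\nu^{*m}$. It has the same level sets as $L$, and $K$ still has depth $\Delta L$. Its Hessian at the minimum is $mqH(0)$, which tends to zero. We compare three exponents as $m\to\infty$.

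1. The exponent of SGD does not change, by Theorems 3.1 and 3.2.
2. The quadratic prediction $2\Delta L/\lambda_{\max}(\nabla^2L_m(0))$ tends to infinity.
3. In one dimension, the Gaussian diffusion with covariance $L_m''/B$ has the classical exponent $\min_{b\in\partial K}\int_0^b2L_m'/L_m''$. This tends to zero.

For the third claim, differentiation gives

$$\frac{L_m'}{L_m''}=\frac{L'}{L''+m(1-q)e^{-L_m}(L')^2}.$$

Since $L_m\le\Delta L$ on $K$, dominated convergence applies. Thus neither approximation is uniformly valid over valleys of a fixed depth and width.

## 5 Discussion

**Width matters exponentially.** For a quadratic valley, $w^2/4=2\Delta L/\lambda_{\max}(H)$. This is the form of the contribution of the minimum in the formula of Xie et al. (2021). Our results show that, for (1), the width is the side of this identity that survives beyond quadratic valleys. The rescaling $L(\theta)\to L(\sqrt k\,\theta)$ used in their experiments divides both sides by $k$, so it cannot distinguish them.

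**Comparing minima.** An escape time depends only on the update inside the valley. Theorem 3.3 therefore applies to any valley of a nonconvex loss on which the update agrees with (1). Among symmetric valleys, the wider one holds SGD exponentially longer. By Section 4, this remains true when the narrower one has the same depth and an arbitrarily smaller Hessian.

**Asymmetry cannot delay escape.** Among all valleys of a given width, the symmetric ones attain the largest exponent. This accounts for all higher-order terms of the loss at once.

**Exploration is full-dimensional.** Small Hessian eigenvalues give weak noise, but they also give a weak restoring force. By Theorem 3.4(ii), on the time scale of escape, SGD spreads equally far in all directions up to a factor $\sqrt2$. This holds for any fixed positive spectrum.

**Limitations.** Our results concern model-sampled gradients in convex valleys. Section 4 shows that the covariance alone does not determine the exponent, so they do not automatically transfer to uniform minibatch sampling in deep networks. We do not compute prefactors or transition probabilities between valleys.

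## 6 Conclusion

We solved the escape problem for an SGD algorithm whose noise covariance equals the Hessian divided by the batch size everywhere. The exponential role of $B/\eta$ persists, and its coefficient is determined by the level sets of the loss through a reflection. This gives a sharp width bound for one run and a universal Gaussian law for two.

## A Proofs

Replacing $\nu$ by $p_a$ and translating $\theta$, we may assume $a=0$ and $L\ge L(0)=0$. Let $|x|\le R$ on the support of $\nu$. Then $|\nabla L|\le R$ and $0\prec H\preceq R^2I$. Convexity gives $\theta\cdot\nabla L(\theta)\ge L(\theta)$. We write

$$D(\theta,\phi)=L(\theta)-L(\phi)-\nabla L(\phi)\cdot(\theta-\phi)=\mathrm{KL}(p_\phi\,\|\,p_\theta).$$

This is positive for $\theta\ne\phi$ and is $2R$-Lipschitz in $\theta$.

### A.1 Proof of Theorem 3.1

Consider two points, each driven by the gradient at the other:

$$\dot\theta=-\nabla L(\phi),\qquad\dot\phi=-\nabla L(\theta). \tag{5}$$

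The flow is complete, commutes with exchanging $\theta$ and $\phi$, and conserves $L(\theta)-L(\phi)$. The origin is a hyperbolic equilibrium with unstable space $\{(u,-u)\}$.

Let $\mathcal W$ be the set of points that converge to the origin as $s\to-\infty$. By the unstable manifold theorem, $\mathcal W$ is a smooth immersed $n$-manifold, and its tangent vectors tend to zero under the backward linearized flow. It is invariant under exchange, and $L(\theta)=L(\phi)$ on it.

**Step 1: $\mathcal W$ is a graph.** For two distinct trajectories in $\mathcal W$, strict convexity gives

$$\frac{d}{ds}(\theta_1-\theta_2)\cdot(\phi_1-\phi_2)<0.$$

The product vanishes at $s=-\infty$, so it is negative. Hence the projection $P(\theta,\phi)=\theta$ is injective on $\mathcal W$.

A nonzero tangent vector $(u,v)$ evolves by $\dot u=-H(\phi)v$ and $\dot v=-H(\theta)u$. Therefore

$$\frac{d}{ds}(u\cdot v)=-v^\top H(\phi)v-u^\top H(\theta)u<0,$$

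and so $u\cdot v<0$. In particular $u\neq0$, so $P$ is a local diffeomorphism and its image is open. For two tangent vectors, $u_1\cdot v_2-u_2\cdot v_1$ is constant along the flow, and hence zero.

**Step 2: the graph is global.** Let $(\theta_k,\phi_k)\in\mathcal W$ with $\theta_k\to\theta$. Since $L(\phi_k)=L(\theta_k)$, we may pass to a subsequence with $\phi_k\to\phi$. Along (5), we have $\frac d{ds}(-\theta\cdot\phi)\ge L(\theta)+L(\phi)$. The trajectory through $(\theta_k,\phi_k)$ at time zero thus satisfies

$$\int_{-\infty}^0\big[L(\theta_k(s))+L(\phi_k(s))\big]\,ds\le-\theta_k\cdot\phi_k.$$

By continuous dependence and Fatou's lemma, the corresponding integral for $(\theta,\phi)$ is finite. Its integrand is nonnegative and Lipschitz in $s$, so it tends to zero as $s\to-\infty$. Hence $(\theta,\phi)\in\mathcal W$. The image of $P$ is therefore closed, and equals $\mathbb R^n$.

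It follows that $\mathcal W$ is the graph of a smooth map $\sigma$ with $\sigma(0)=0$, $\sigma\circ\sigma=\mathrm{id}$ and $L\circ\sigma=L$. By Step 1, the Jacobian $\sigma'$ is symmetric and negative definite. Define $V$ by $V(0)=0$ and $\nabla V=\mathrm{id}-\sigma$. Then (3) holds and $\nabla^2V\succ I$. In particular, $\nabla V$ is a diffeomorphism of $\mathbb R^n$, which proves the last assertion of the theorem.

**Step 3: relation (4).** The gradient of $V(\theta)+V(\sigma(\theta))-\frac12|\theta-\sigma(\theta)|^2$ is

$$(\theta-\sigma)+\sigma'(\sigma-\theta)-(I-\sigma')(\theta-\sigma)=0.$$

This function vanishes at the origin, so it vanishes everywhere. For fixed $\theta$, the function $\phi\mapsto V(\theta)+V(\phi)-\frac12|\theta-\phi|^2$ is strictly convex, with gradient $\theta-\sigma(\phi)$. Its unique minimizer is $\phi=\sigma(\theta)$, where its value is zero. This proves (4).

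**Step 4: comparison and uniqueness.** Now let $V$ be any $C^1$ function with the three defining properties, and put $\sigma=\mathrm{id}-\nabla V$. Equation (3) at the origin gives $\nabla V(0)=0$. Hence $V\ge\frac12|\theta|^2$, and $\sigma(\theta)\ne\theta$ for $\theta\ne0$.

For any $z$, Peano's theorem gives an *escape path* $\gamma$ on $(-\infty,0]$ with $\dot\gamma=-\nabla L(\sigma(\gamma))$ and $\gamma(0)=z$. By (3),

$$\frac d{ds}V(\gamma)=D(\gamma,\sigma(\gamma)). \tag{6}$$

The right side is bounded below by a positive constant on each compact set avoiding the origin. Since $V\geq0$, it follows that $\gamma(s)\to0$ as $s\to-\infty$.

Let $W$ be $C^1$ with $W(0)=0$, and suppose $L(\theta-\nabla W(\theta))\le L(\theta)$ along $\gamma$. By convexity of $L$,

$$\frac d{ds}(W-V)(\gamma)=\nabla L(\sigma(\gamma))\cdot\big(\gamma-\nabla W(\gamma)-\sigma(\gamma)\big)\le L(\gamma-\nabla W(\gamma))-L(\sigma(\gamma))\le0.$$

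Therefore

$$W(z)\le V(z). \tag{7}$$

Applying (7) to two solutions in both orders proves uniqueness. ∎

### A.2 Proof of Theorem 3.2

Let $\mathcal E=\inf_GV$ and $\delta\in(0,1)$. Constants and smallness conditions on $\eta$ below are independent of $B$.

**Step 1: $G$ is rarely visited.** Choose a smooth function $\chi$ with $0\le\chi'\le1$ such that $\chi(v)=v$ for $v\le\mathcal E$ and $\chi$ is constant for $v\ge\mathcal E+1$. Put

$$F=(1-\delta)\chi(V)+\frac\delta2|\theta|^2,\qquad\Psi=e^{F/\varepsilon}.$$

The Hessian of $F$ is bounded, and

$$\theta-\nabla F=(1-\delta)\big[(1-\chi'(V))\,\theta+\chi'(V)\,\sigma(\theta)\big].$$

Convexity gives $L(\theta-\nabla F)\le(1-\delta)L(\theta)$. Taylor's formula gives $F(\theta-\eta\bar x)\le F(\theta)-\eta\nabla F\cdot\bar x+c\eta^2$ for a constant $c$. By (2),

$$\mathbb E_\theta\Psi(\theta_1)\le\Psi(\theta)\exp\big(B[c\eta-\delta L(\theta)]\big).$$

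If $\delta L(\theta)\ge(c+1)\eta$, the right side is at most $e^{-\eta}\Psi(\theta)$. The remaining points shrink to the origin as $\eta\to0$. For small $\eta$ they satisfy $F(\theta)+c\eta^2\le\delta$, and then the right side is at most $e^{\delta/\varepsilon}$. Iterating, and using $\varepsilon\le\eta$, we obtain for small $\eta$

$$\mathbb E_\theta\Psi(\theta_t)\le e^{-\eta t}\Psi(\theta)+\frac{e^{\delta/\varepsilon}}{1-e^{-\eta}}\le e^{-\eta t}\Psi(\theta)+\tfrac12e^{2\delta/\varepsilon}. \tag{8}$$

The chain is Feller and (8) gives tightness, so a stationary law exists. For any stationary $\pi$ and any $M>0$, Jensen's inequality gives

$$\int\min(\Psi,M)\,d\pi\le\int\min\big(e^{-\eta t}\Psi+e^{2\delta/\varepsilon},M\big)\,d\pi.$$

Letting $t\to\infty$ and then $M\to\infty$ yields $\int\Psi\,d\pi\le e^{2\delta/\varepsilon}$. Since $F\ge(1-\delta)\mathcal E$ on $G$, Markov's inequality gives

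$$\max\Big\{\pi(G),\ \sup_t\mathbb P_0(\theta_t\in G)\Big\}\le\exp\left[-\frac{(1-\delta)\mathcal E-2\delta}{\varepsilon}\right]. \tag{9}$$

As $\delta$ is arbitrary, a union bound over $t$ shows that $\mathbb P_0(\varepsilon\log\tau_G\le\mathcal E-\delta')\to0$ for every $\delta'>0$. This also gives $\liminf\varepsilon\log\mathbb E\tau_G\ge\mathcal E$.

**Step 2: reaching $G$ at the predicted cost.** Fix $z\in G$ and let $Q=\{L\le1\}$. For each $\theta_0\in Q$, we construct a path $\gamma$ from $\theta_0$ to $z$ and a control $\phi$ with $\dot\gamma=-\nabla L(\phi)$. Its cost is $S=\int D(\gamma,\phi)\,ds$. Fix a small $\rho>0$. The path has three pieces.

1. Follow the gradient flow, with $\phi=\gamma$, to a point $\gamma_1$ with $|\gamma_1|\le\rho$. One duration works for all of $Q$. The cost is zero.
2. Let $\gamma_2$ be a point of the escape path to $z$ with $|\gamma_2|\le\rho$. Move from $\gamma_1$ to $\gamma_2$ in unit time, using the constant control $\phi=(\nabla L)^{-1}(\gamma_1-\gamma_2)$. For small $\rho$, the inverse function theorem shows that this control exists and that the cost is at most $\delta$.
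3. Follow the escape path to $z$, with $\phi=\sigma(\gamma)$. By (6), the cost is at most $V(z)$.

Thus $S\le V(z)+\delta$, and the total duration $T$ does not depend on $\theta_0$. Both $\gamma$ and $\phi$ are bounded uniformly in $\theta_0$, and are $R$-Lipschitz on each piece.

Let $N=\lfloor T/\eta\rfloor$. Let $\mathbb Q$ be the law under which the minibatch at step $t<N$ is drawn from $p_{\phi(t\eta)}$, independently of the past. Under $\mathbb Q$, the mean of $\theta_t$ is $\gamma(t\eta)+O(\eta)$, and its total variance is at most $T\eta R^2$. Hence

$$\max_{t\le N}\mathbb E_{\mathbb Q}|\theta_t-\gamma(t\eta)|=O(\sqrt\eta),\qquad\mathbb Q(\theta_N\in G)\to1.$$

Let $\mathbb P$ be the law of the first $N$ minibatches under (1). The chain rule for relative entropy and the Lipschitz bound on $D$ give

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=B\sum_{t<N}\mathbb E_{\mathbb Q}D(\theta_t,\phi(t\eta))=\frac{S+O(\sqrt\eta)}{\varepsilon}.$$

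For any event $E$, data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2$. All estimates are uniform over $Q$, so for small $\eta$,

$$q:=\inf_{\theta\in Q}\mathbb P_\theta(\theta_N\in G)\ge\exp\left[-\frac{V(z)+2\delta}{\varepsilon}\right]. \tag{10}$$

**Step 3: repeated attempts.** For $\eta R^2\le1$ and $\theta\notin Q$,

$$\mathbb E_\theta|\theta_1|^2\le|\theta|^2-2\eta L(\theta)+\eta^2R^2\le|\theta|^2-\eta.$$

By optional stopping, the mean time to reach $Q$ from $\theta$ is at most $|\theta|^2/\eta$.

An attempt starts in $Q$, runs for $N$ steps, and then waits until the chain is in $Q$ again. The first $N$ steps move the chain by at most $RT$. Conditionally on the past, each attempt therefore has mean duration at most $c'/\eta$ for a constant $c'$, and visits $G$ with probability at least $q$. Hence

$$\mathbb E_0\tau_G\le\frac{c'}{\eta q}.$$

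We have $\varepsilon\log(1/\eta)\to0$, and $z\in G$ and $\delta$ are arbitrary. So (10) gives $\limsup\varepsilon\log\mathbb E\tau_G\le\mathcal E$. Markov's inequality gives the matching bound in probability.

Finally, stationarity implies $\pi(G)\ge q\,\pi(Q)$. Applying (9) to the complement of $Q$ shows that $\pi(Q)\to1$. Together, (9) and (10) give $\varepsilon\log\pi(G)\to-\mathcal E$. ∎

### A.3 Proof of Theorem 3.3

By Theorem 3.2, the exponent is $\mathcal E=\inf_{K^c}V$. Since $V$ increases strictly along rays from the origin, $\mathcal E=V(z)$ for some $z\in\partial K$.

**Step 1: the upper bound.** Choose a unit vector $u$ along which $K$ has width $w$, and let $s>w$. Theorem 3.1 gives a point $\theta$ with $\theta-\sigma(\theta)=su$. The two points $\theta$ and $\sigma(\theta)$ cannot both lie in $K$. They have the same loss, so both lie outside $K$. The equality case of (4) gives

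$$2\mathcal E\le V(\theta)+V(\sigma(\theta))=\frac{s^2}2.$$

Letting $s\downarrow w$ proves $\mathcal E\le w^2/4$.

**Step 2: the lower bound.** By (6), the escape path to $z$ has $V<\mathcal E$ before its endpoint, so it stays in $K$. The function $W=\frac{1+\kappa}2|\theta|^2$ satisfies $L(\theta-\nabla W)=L(-\kappa\theta)\le L(\theta)$ on $K$. By (7),

$$\mathcal E\ge W(z)\ge\frac{1+\kappa}2r^2.$$

If $L$ is symmetric, then $\kappa=1$ and $w=2r$, so the bounds coincide. ∎

### A.4 Proof of Theorem 3.4

**(i)** The pair of runs is the chain (1) for the measure $\nu\otimes\nu$ and the loss $L(\theta)+L(\tilde\theta)$. By uniqueness in Theorem 3.1, its potential is $V(\theta)+V(\tilde\theta)$. By (4) and the last assertion of that theorem,

$$\min_{\theta-\tilde\theta=z}\big[V(\theta)+V(\tilde\theta)\big]=\tfrac12|z|^2\quad\text{for every }z.$$

A product of stationary laws is stationary for the pair. Both claims follow from Theorem 3.2 with $G=\{\theta-\tilde\theta\in A\}$.

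**(ii)** Let $S_h=\{V\le h\}$ and fix $\rho>0$. On the open set of points farther than $\rho$ from $S_h$, the infimum of $V$ exceeds $h$. By Theorem 3.2, this set is avoided up to time $e^{h/\varepsilon}$ with probability tending to one.

Cover $S_h$ by finitely many open balls of radius $\rho/2$ centered in $S_h$. On each ball the infimum of $V$ is less than $h$. So all of them are visited by time $e^{h/\varepsilon}$ with probability tending to one. This proves the convergence.

By (4), any two points of $S_h$ are at distance at most $2\sqrt h$. Conversely, for a unit vector $u$, choose $\theta$ with $\theta-\sigma(\theta)=\sqrt{2h}\,u$. Then $V(\theta)+V(\sigma(\theta))=h$, so both points belong to $S_h$. The width along $u$ is therefore at least $\sqrt{2h}$. ∎

### A.5 Proof of Proposition 1

Let $\nu_B$ be the law of the mean of $B$ independent samples from $\nu$. At parameter $\theta$, the minibatch gradient has law $e^{B\theta\cdot x-BL(\theta)}\nu_B(dx)$.

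**(i)** The measure $\pi$ is finite because $L$ grows at most linearly. Since $L$ is even, uniqueness of Laplace transforms shows that $\nu$ and $\nu_B$ are symmetric. If $\theta\sim\pi$, the joint law of the parameter and its gradient is proportional to

$$\exp\left[-\frac B\eta\,\theta\cdot(\theta-\eta x)\right]d\theta\,\nu_B(dx).$$

The map $(\theta,x)\mapsto(\theta-\eta x,-x)$ preserves this measure and exchanges the old and new parameters. This is reversibility.

**(ii)** The hypothesis is unchanged by our normalization. We use Prékopa's theorem that marginals of log-concave functions are log-concave. For $x=\frac1B\sum_bx_b$, the function

$$\sum_b\psi(x_b)-\frac{B\eta}2|x|^2=\sum_b\Big[\psi(x_b)-\frac\eta2|x_b|^2\Big]+\frac\eta2\sum_b|x_b-x|^2$$

is jointly convex. Identifying $\nu_B$ with its density, it follows that $k(x)=e^{B\eta|x|^2/2}\nu_B(x)$ is log-concave.

For $t\ge1$, write the density of $\theta_t$ as $e^{-|\theta|^2/2\varepsilon}f_t(\theta)$. If $\phi=\theta-\eta x$, then

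$$\theta\cdot x=\frac{|\theta|^2-|\phi|^2}{2\eta}+\frac\eta2|x|^2.$$

Hence $f_1(\phi)$ is a constant multiple of $k((\theta_0-\phi)/\eta)$, and

$$f_{t+1}(\phi)=\eta^{-n}\int f_t(\theta)\,e^{-BL(\theta)}\,k\Big(\frac{\theta-\phi}{\eta}\Big)\,d\theta.$$

By induction and Prékopa's theorem, every $f_t$ is log-concave. The Brascamp–Lieb inequality implies that a density of the form $e^{-|\theta|^2/2\varepsilon}f$, with $f$ log-concave, has covariance at most $\varepsilon I$. This proves the claim. ∎
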